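\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsmath}

\newenvironment{dwd}[1][Proof]{\par\noindent{\bf #1.}}{\par\rightline{$\blacksquare$}}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lema}{Lemma}
\newtheorem{defi}{Definition}

\def\ccA{{\cal A}}
\def\ccB{{\cal B}}
\def\ccR{{\cal R}}
\def\va{\varepsilon}
\def\E{\mathbf{E}}
\def\P{\mathbf{P}}
\def\bu{\mathbf{u}}
\def\bv{\mathbf{v}}
\def\ls{\leqslant}
\def\gs{\geqslant}

\begin{document}

\title{\bf A characterization of monotone comparison principles for Bernoulli processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $b(T)$ be the expected supremum of the Bernoulli process indexed by $T\subset\ell^2$. We ask which conditions relating the increments $t-s$ and $f(t)-f(s)$ force $b(f(T))\ls Kb(T)$. We answer this for all conditions that are monotone in the decreasing rearrangements of the two increments. Up to universal factors, the best $K$ is the best constant in a deterministic inequality for decreasing sequences of vectors. As an application, we show that in Bednorz's comparison theorem for Lipschitz maps the truncation $x\wedge1$ on the dominating side can be relaxed. A nondecreasing function $h$, with $h(x)=x$ on $[0,1]$ and $h(x)/x$ nonincreasing, can take its place if and only if $\int_1^\infty h(x)x^{-2}dx<\infty$.
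\end{abstract}

\section{Introduction}

Let $(\va_i)_{i\gs1}$ be independent symmetric signs. For $t\in\ell^2$ and a finite set $T\subset\ell^2$ put
$$
X_t=\sum_{i\gs1}t_i\va_i,\qquad b(T)=\E\max_{t\in T}X_t .
$$
Define $g(T)$ in the same way with standard normal variables $g_i$ in place of the signs. For infinite $T$ one takes the supremum over finite subsets, so we work with finite sets only. The letter $L$ denotes universal constants which may change at each occurrence, and $A\sim B$ means $A/L\ls B\ls LA$.

By the Sudakov--Fernique inequality, $g(f(T))\ls g(T)$ for every Euclidean contraction $f:T\to\ell^2$. For signs a Euclidean contraction is not enough, and one looks for conditions on
$$
u=t-s,\qquad v=f(t)-f(s)\qquad (s,t\in T)
$$
that give $b(f(T))\ls Kb(T)$. Talagrand's contraction principle \cite{Tal93} gives $K=1$ when $|v_i|\ls|u_i|$ for all $i$. To state the later results, let $u^*$ be the nonincreasing rearrangement of $(|u_i|)_{i\gs1}$ and let $\sigma_p(u)=(\sum_{i>p}(u_i^*)^2)^{1/2}$. Hitczenko \cite{Hit} proved that for integers $p\gs1$
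\begin{equation}\label{hit}
\|X_u\|_p\sim\sum_{i\ls p}u_i^*+\sqrt p\,\sigma_p(u).
\end{equation}
In \cite{B16} and \cite[Conjecture 2]{BM19} it was conjectured that the right hypothesis is
\begin{equation}\label{mom}
\|X_v\|_p\ls C\|X_u\|_p,\qquad p\gs1 .
\end{equation}
Such a hypothesis is sufficient for canonical processes with regularly growing moments \cite{LT}, a class that excludes signs. Bednorz and Martynek \cite{BM26} recently showed that (\ref{mom}) is sufficient when $f$ is linear and the inequality holds on the whole span of $T$. This answers the question of Oleszkiewicz that motivated \cite{B16}. As they point out, their argument needs more than a control of increments. For general maps the strongest result we know of is the following theorem, which originates in \cite{B16}.

\begin{theo}[{\cite[Theorem 3]{BM19}}]\label{old}
Let $C\gs1$. If all increments satisfy $\sigma_{Cp}(v)\ls C\sigma_p(u)$ for all integers $p\gs0$, then $b(f(T))\ls Kb(T)$ with $K$ depending only on $C$.
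\end{theo}

In \cite{B16} the hypothesis is expressed through truncated moments:
\begin{equation}\label{hard}
\Big\|\sum_i(|v_i|\wedge r)\va_i\Big\|_p\ls C\Big(rp+\Big\|\sum_i(|u_i|\wedge r)\va_i\Big\|_p\Big),\qquad p\gs1,\ r>0 .
\end{equation}
One has to assume $\|v\|_2\ls C\|u\|_2$ as well, because every map into a coordinate axis satisfies (\ref{hard}).

We give a necessary and sufficient criterion for all conditions of this kind.

\begin{defi}
A monotone condition is a set $\ccR\subset\ell^2\times\ell^2$ containing $(0,0)$ and such that
$$
(u,v)\in\ccR,\quad \bar u^*\gs u^*,\quad \bar v^*\ls v^*\quad\Longrightarrow\quad(\bar u,\bar v)\in\ccR,
$$
where vectors are compared coordinatewise. A map $f:T\to\ell^2$ satisfies $\ccR$ if $(t-s,f(t)-f(s))\in\ccR$ for all $s,t\in T$. We denote by $K(\ccR)$ the least $K\gs0$ such that $b(f(T))\ls Kb(T)$ for all finite $T\subset\ell^2$ and all $f$ satisfying $\ccR$.
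\end{defi}

No convexity or homogeneity is required of $\ccR$. For $n\gs0$ write
$$
\tau_n(u)=\Big(\sum_{i\gs2^n}(u_i^*)^2\Big)^{1/2}.
$$

\begin{defi}
A chain is a finite sequence $\bu=(u^0,\ldots,u^m)$ of nonnegative nonincreasing vectors in $\ell^2$ with $u^0\gs u^1\gs\ldots\gs u^m$. We set $u^{m+1}=0$ and
$$
S(\bu)=\sum_{n=0}^m2^{n/2}\tau_n(u^n).
$$
We denote by $H(\ccR)$ the least $H\gs0$ such that $S(\bv)\ls HS(\bu)$ for all chains $\bu,\bv$ of equal length with $(u^n,v^n)\in\ccR$ for every $n$.
\end{defi}

In both definitions the value is $\infty$ if no finite constant works. Here is the main result.

\begin{theo}\label{main}
For every monotone condition $\ccR$,
$$
L^{-1}H(\ccR)\ls K(\ccR)\ls LH(\ccR).
$$
Moreover, if $H(\ccR)<\infty$, $T$ is finite and $f$ satisfies $\ccR$, then for all real numbers $(a_t)_{t\in T}$
\begin{equation}\label{drift}
\E\max_{t\in T}\big(a_t+X_{f(t)}\big)\ls\E\max_{t\in T}\big(a_t+LH(\ccR)X_t\big).
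\end{equation}
\end{theo}

Lemma \ref{chains} below shows that $S(\bu)\sim\sum_n\|X_{u^n}-X_{u^{n+1}}\|_{2^n}$. So (\ref{mom}) is what remains of the criterion if only constant chains are tested. Theorem \ref{old} is the case in which $S(\bv)$ and $S(\bu)$ compare term by term. Indeed, if $a$ is the integer with $C\ls2^a<2C$, its hypothesis gives $\tau_n(v^n)\ls\tau_n(v^k)\ls C\tau_k(u^k)$ for $k=(n-a)_+$, whence $H\ls LC^{3/2}$.

Comparisons with a drift, like (\ref{drift}), are known for Gaussian and subgaussian processes \cite{Vit,vH} and for linear maps of Bernoulli processes \cite[Corollary 3.1]{BM26}. They are closely related to the prescribed-law Bernoulli theorem of Liu and Zadik \cite{LZ}.

One consequence of Theorem \ref{main} is that different pairs of points may obey different sufficient conditions.

\begin{coro}
For any monotone conditions $\ccR_1,\ccR_2,\ldots$ we have $K(\bigcup_j\ccR_j)\ls L\sum_jK(\ccR_j)$.
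\end{coro}
\begin{dwd}
Take chains $\bu,\bv$ whose pairs lie in the union, and let $E_j=\{n:(u^n,v^n)\in\ccR_j\}$. If $E_j\ne\emptyset$ and $n\ls\max E_j$, let $n^+$ be the least element of $E_j$ that is at least $n$. The chains $(u^{n^+})_n$ and $(v^{n^+})_n$ have all their pairs in $\ccR_j$, and $u^{n^+}\ls u^n$. Hence $\sum_{n\in E_j}2^{n/2}\tau_n(v^n)\ls H(\ccR_j)S(\bu)$. Sum over $j$ and apply Theorem \ref{main}.
\end{dwd}

The criterion also tells us exactly how much truncation is needed in (\ref{hard}). Let $h:[0,\infty)\to[0,\infty)$ be nondecreasing, with $h(x)=x$ on $[0,1]$ and $h(x)/x$ nonincreasing. Put
\begin{equation}\label{psi}
\psi(x)=\min\{x^2,h(x)\},\qquad J(M)=\int_0^M\frac{\psi(x)}{x^2}\,dx,\qquad I=J(\infty)=1+\int_1^\infty\frac{h(x)}{x^2}\,dx .
\end{equation}

\begin{theo}\label{soft}
Let $h$ be as above and $C\gs1$. Let $\ccR$ consist of the pairs $(u,v)$ such that $\|v\|_2\ls C\|u\|_2$ and, for all $r>0$ and all integers $p\gs1$,
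\begin{equation}\label{softc}
\Big\|\sum_i(|v_i|\wedge r)\va_i\Big\|_p\ls C\Big(rp+\Big\|\sum_irh(|u_i|/r)\va_i\Big\|_p\Big).
\end{equation}
Then $I/8\ls K(\ccR)\ls LC^2I$. In particular, $K(\ccR)<\infty$ if and only if $I<\infty$.
\end{theo}

The choice $h(x)=x\wedge1$ gives (\ref{hard}), but $h$ may grow as fast as $x/(\log x)^{1+\delta}$ with $\delta>0$. When the same function is used on both sides, the best constant can be of smaller order than $I$.

\begin{theo}\label{modular}
Let $\psi,J,I$ be as in (\ref{psi}). Let $\ccR_\psi$ consist of the pairs $(u,v)$ such that
$$
\sum_i\psi(|v_i|/r)\ls\sum_i\psi(|u_i|/r)\qquad\mbox{for all }r>0 .
$$
If $I<\infty$ then $K(\ccR_\psi)\sim I/J(I)$. If $I=\infty$ then $K(\ccR_\psi)=\infty$. In particular, for $\psi_q(x)=\min\{x^2,x^q\}$,
$$
K(\ccR_{\psi_q})\sim\frac{1}{(1-q)\log\frac{2}{1-q}},\qquad 0\ls q<1 .
$$
\end{theo}

Up to constants, Theorem \ref{old} is the case $q=0$, since $\sum_i\psi_0(|u_i|/r)=\min_{p\gs0}(p+\sigma_p(u)^2/r^2)$ with the minimum over integers. Every $q>0$ gives a strictly weaker hypothesis. For example, if $u$ is a unit coordinate vector, Theorem \ref{old} allows $v$ at most $C$ nonzero coordinates, while $\ccR_{\psi_q}$ allows $N$ coordinates equal to $N^{-1/q}$ for any $N$. The endpoint $q=1$ shows in passing that (\ref{mom}) is not sufficient for general maps; see the end of Section 3.

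Theorem \ref{main} is proved in Section 2, and Theorems \ref{soft} and \ref{modular} in Section 3.

\section{Proof of the main result}

A sequence $(\ccA_n)_{n\gs0}$ of partitions of $T$ is admissible if it is nested, $\ccA_0=\{T\}$ and $|\ccA_n|\ls N_n=2^{2^n}$. The cell containing $t$ is denoted by $A_n(t)$. Besides (\ref{hit}) we use three known results, valid for every finite $T\subset\ell^2$.
\begin{enumerate}
\item The Bernoulli theorem \cite[Theorem 1.1]{BL}: each $t\in T$ can be written as $t=t'+t''$ in such a way that $\max_t\|t'\|_1\ls Lb(T)$ and $g(\{t'':t\in T\})\ls Lb(T)$.
\item The majorizing measure theorem \cite[Chapter 2]{Tal21}: some admissible sequence satisfies $\sum_n2^{n/2}\mathrm{diam}A_n(t)\ls Lg(T)$ for all $t$, where the diameter is Euclidean.
\item The inequality of Dilworth and Montgomery-Smith \cite{DM}: for $p\gs1$,
\begin{equation}\label{dm}
\big\|\max_{t\in T}|X_t|\big\|_p\ls L\big(\E\max_{t\in T}|X_t|+\max_{t\in T}\|X_t\|_p\big).
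\end{equation}
\end{enumerate}
Recall also that $\|X_u\|_p\ls\sqrt p\|u\|_2$ and $\|X_u\|_{2p}\ls L\|X_u\|_p$ for $p\gs1$. The second bound and the Paley--Zygmund inequality give a universal $L_0\gs1$ with
\begin{equation}\label{pz}
\P\big(X_u>\tfrac12\|X_u\|_p\big)\gs e^{-L_0p},\qquad u\ne0,\ p\gs1 .
\end{equation}

The number $\tau_n(u)$ is the Euclidean distance from $u$ to the vectors with fewer than $2^n$ nonzero coordinates. Hence
$$
\tau_n(u+v)\ls\tau_n(u)+\|v\|_2,\qquad\tau_{n+1}(u+v)\ls\tau_n(u)+\tau_n(v).
$$
We shall use the standard bounds $(u+v)^*_{2i-1}\ls u_i^*+v_i^*$ and $\|u^*-v^*\|_2\ls\|u-v\|_2$, as well as
\begin{equation}\label{ste}
u^*_{2^{n+1}}\ls2^{-n/2}\tau_n(u),\qquad \|u\|_1\ls\sum_{n\gs0}2^{n/2}\tau_n(u)\ls L\|u\|_1 .
\end{equation}
The two-sided bound is Stechkin's inequality. It follows from the Cauchy--Schwarz inequality on dyadic blocks and from $\tau_n(u)\ls\sum_{j\gs n}2^{j/2}u^*_{2^j}$.

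\begin{lema}\label{chains}
Let $\bu=(u^0,\ldots,u^m)$ be a chain.
\begin{enumerate}
\item[(a)] There is $x\gs0$ with $\|x\|_1\ls S(\bu)$ and $u_i^n\ls x_i$ whenever $i<2^n$.
\item[(b)] If $x,z^0,\ldots,z^m\gs0$ and $u^n\ls x+\sum_{l\gs n}z^l$ for all $n$, then $S(\bu)\ls L(\|x\|_1+\sum_l2^{l/2}\|z^l\|_2)$.
\item[(c)] $S(\bu)\sim\sum_{n=0}^m\|X_{u^n-u^{n+1}}\|_{2^n}$.
\end{enumerate}
\end{lema}
\begin{dwd}
For (a), put $x_i=u_i^k$ if $2^k\ls i<2^{k+1}$ with $k\ls m$, and $x_i=0$ for $i\gs2^{m+1}$. The $k$-th block contributes at most $2^{k/2}\tau_k(u^k)$ to $\|x\|_1$.

For (b), sum the bounds $\tau_n(u^n)\ls\tau_n(x)+\sum_{l\gs n}\|z^l\|_2$ with weights $2^{n/2}$ and use (\ref{ste}).

For (c), let $y^n=u^n-u^{n+1}\gs0$. By (\ref{hit}) we can write $y^n=x^n+z^n$ with $x^n,z^n\gs0$ and $\|x^n\|_1+2^{n/2}\|z^n\|_2\ls L\|X_{y^n}\|_{2^n}$. Part (b) with $x=\sum_nx^n$ gives the upper bound for $S(\bu)$. Conversely,
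$$
\|X_{y^n}\|_{2^n}\ls\sum_{i<2^n}y_i^n+2^{n/2}\tau_n(u^n),
$$
and $\sum_{n:2^n>i}y_i^n\ls x_i$ for the vector $x$ from (a).
\end{dwd}

The next lemma adds an observation to the Bernoulli theorem. After rearrangement, the $\ell^1$ parts of all increments at $t$ can be placed under a single summable envelope, up to an affordable Euclidean error.

\begin{lema}\label{source}
For every finite $T\subset\ell^2$ there are an admissible sequence $(\ccA_n)$, vectors $x(t)\gs0$ and numbers $\delta_n(t)\gs0$ such that, for all $t\in T$,
$$
\|x(t)\|_1+\sum_{n\gs0}2^{n/2}\delta_n(t)\ls Lb(T)
$$
and $\|((s-t)^*-x(t))_+\|_2\ls\delta_n(t)$ for all $n\gs0$ and $s\in A_n(t)$.
\end{lema}
\begin{dwd}
If $y\in\ell^1$ is nonnegative and nonincreasing, summation by parts gives
$$
\sum_iy_ig_i\ls\|y\|_1\sup_k\frac{|g_1+\ldots+g_k|}{k}.
$$
The fourth moment of this supremum is at most $\sum_k3k^{-2}$. Take $t=t'+t''$ from the Bernoulli theorem and set $F(t)=((t')^*,t'')\in\ell^2\oplus\ell^2$. It follows that $g(F(T))\ls Lb(T)$.

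Apply the majorizing measure theorem to $F(T)$ and pull the partitions back to $T$. Define
$$
\delta_n(t)=3\,\mathrm{diam}F(A_n(t)),\qquad x(t)_i=2(t')^*_{\lceil i/2\rceil}.
$$
The first assertion is then clear. Next, $\|(s-t)^*-(s'-t')^*\|_2\ls\|s''-t''\|_2$ and
$$
(s'-t')_i^*\ls x(t)_i+\big|(s')^*_{\lceil i/2\rceil}-(t')^*_{\lceil i/2\rceil}\big| .
$$
Therefore $\|((s-t)^*-x(t))_+\|_2\ls(1+\sqrt2)\|F(s)-F(t)\|_2$, which gives the second assertion.
\end{dwd}

For the image we need a variant of \cite[Theorem 3.1]{BL}. We include its proof, which uses the same idea of stopping each coordinate at its first large jump.

\begin{lema}\label{image}
Let $(\ccB_n)$ be an admissible sequence of partitions of a finite set $T$, and let $f:T\to\ell^2$. Put $d_n(t)=\max_{s,s'\in B_n(t)}\tau_n(f(s)-f(s'))$. Then
$$
b(f(T))\ls L\max_{t\in T}\sum_{n\gs0}2^{n/2}d_n(t).
$$
\end{lema}
\begin{dwd}
We may assume that $\ccB_n$ consists of singletons for large $n$. Choose a point in each cell and let $\pi_n(t)$ be the point chosen in $B_n(t)$. Fix $t$ and put
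$$
w^n=f(\pi_{n+1}(t))-f(\pi_n(t)),\qquad r_n=2^{-n/2}d_n(t).
$$
Since $d_n(t)$ is nonincreasing in $n$, we have $\sum_{n\gs k}r_n\ls4r_k$.

Let $P_n$ be the set of positions of the $2^{n+1}$ largest coordinates of $|w^n|$, with ties broken by a fixed rule. Put $E_n=P_0\cup\ldots\cup P_n$ and $E_{-1}=\emptyset$. The vector $\bar w^n=w^n1_{E_n^c}$ depends only on $B_{n+1}(t)$. It satisfies $\|\bar w^n\|_2\ls d_n(t)$ and, by (\ref{ste}), $\|\bar w^n\|_\infty\ls r_n$. We have
$$
f(t)-f(\pi_0(t))=\sum_n\bar w^n+z,\qquad z=\sum_nw^n1_{E_n}.
$$

Let $\lambda\gs3$. By Hoeffding's inequality, the bounds $X_{\bar w^n}\ls\lambda2^{n/2}d_n(t)$ hold for all $n$ and $t$ outside an event of probability at most $\sum_nN_{n+1}\exp(-\lambda^22^{n-1})\ls Le^{-\lambda^2/2}$. So the contribution of $\sum_n\bar w^n$ obeys the required bound.

It remains to estimate $\|z\|_1$. For $i\notin E_{k-1}$ we have $z_i=(f(t)-f(\pi_k(t)))_i-\sum_{n\gs k}\bar w_i^n$, and hence
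$$
|z_i|\ls|(f(t)-f(\pi_k(t)))_i|+4r_k .
$$
For $k=0$ this gives $\|z\|_\infty\ls5r_0$. For every $k$, the bound $|E_{k-1}|<2^{k+1}$ and (\ref{ste}) give $z^*_{2^{k+2}}\ls5r_k$. Thus $\|z\|_1\ls L\sum_k2^kr_k=L\sum_k2^{k/2}d_k(t)$.
\end{dwd}

The increments along a branch of the partitions need not form chains. We shall turn them into chains by taking running maxima in $T$ and running minima in $f(T)$. Lemma \ref{source} controls the maxima. The main point is that, after the partitions are refined, the minima still control whole cells of the image.

\medskip
\begin{dwd}[Proof of $K(\ccR)\ls LH(\ccR)$]
Let $H=H(\ccR)<\infty$ and let $f:T\to\ell^2$ satisfy $\ccR$. Put $\beta=b(T)$ and take $\ccA_n,x(t),\delta_n(t)$ from Lemma \ref{source}.

{\it Step 1: constant chains.} Let $s\in A_n(t)$ and $m\gs0$. We have $\tau_k(s-t)\ls\tau_k(x(t))+\delta_n(t)$ for all $k$. Apply the definition of $H$ to the constant chains with $m+1$ terms equal to $(s-t)^*$ and $(f(s)-f(t))^*$, and keep only the last term of $S(\bv)$. By (\ref{ste}) this gives
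\begin{equation}\label{far}
\tau_m(f(s)-f(t))\ls LH\big(2^{-m/2}\beta+\delta_n(t)\big).
\end{equation}
For $m=n=0$ we get $\Delta:=\mathrm{diam}f(T)\ls LH\beta$. We may assume $\Delta>0$.

{\it Step 2: refining the partitions.} Let $\ccB_0=\{T\}$. Once $\ccB_n$ is defined, choose a point in each of its cells, let $\pi_n(t)$ be the point chosen in $B_n(t)$, and put
$$
q^n(t)=\big(f(t)-f(\pi_n(t))\big)^* .
$$
Define $\ccB_{n+1}$ by classifying the points $t$ according to $B_n(t)$, $A_{n+1}(t)$ and the integers
$$
\big\lfloor4^nq^l(t)_{2^j}/\Delta\big\rfloor,\qquad0\ls l\ls n,\quad0\ls j\ls2n .
$$
Each of these integers lies between $0$ and $4^n$, so
$$
\log_2|\ccB_{n+1}|\ls\log_2|\ccB_n|+2^{n+1}+(2n+1)^3 .
$$
Hence there is a universal integer $c\gs3$ with $|\ccB_{n+1}|\ls N_{n+c}$ for all $n\gs0$.

Let $v^n(t)=\min_{l\ls n}q^l(t)$, the minimum being coordinatewise. Take $s\in B_{n+1}(t)$ and put $w=(f(s)-f(t))^*$. For $i<4^n$ choose $j$ with $2^j\ls\lceil i/2\rceil<2^{j+1}$. Then $j\ls2n$ and $2^j\gs\lceil i/4\rceil$. For every $l\ls n$ we have $\pi_l(s)=\pi_l(t)$, and therefore
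$$
w_i\ls q^l(s)_{2^j}+q^l(t)_{2^j}\ls2q^l(t)_{\lceil i/4\rceil}+4^{-n}\Delta .
$$
Thus $w_i\ls2v^n(t)_{\lceil i/4\rceil}+4^{-n}\Delta$ for $i<4^n$. The coordinates $i\gs4^n$ are handled by (\ref{far}) with $m=2n$. We obtain
\begin{align}
\tau_{n+2}(f(s)-f(t))&\ls4\tau_n(v^n(t))+2^{-n}\Delta+\tau_{2n}(w)\nonumber\\
&\ls4\tau_n(v^n(t))+LH\big(2^{-n}\beta+\delta_n(t)\big).\label{cell}
\end{align}

{\it Step 3: the chains at $t$.} Fix $t$ and $m$, and let
$$
u^n=\max_{n\ls l\ls m}(t-\pi_l(t))^*,\qquad0\ls n\ls m .
$$
Both $(u^n)_{n\ls m}$ and $(v^n(t))_{n\ls m}$ are chains. Since $u^n\gs(t-\pi_n(t))^*$ and $v^n(t)\ls q^n(t)$, monotonicity gives $(u^n,v^n(t))\in\ccR$. Since $\pi_l(t)\in A_l(t)$, we have $(t-\pi_l(t))^*\ls x(t)+z^l$ with $z^l\gs0$ and $\|z^l\|_2\ls\delta_l(t)$. Lemma \ref{chains}(b) yields $S(\bu)\ls L\beta$. Using the definition of $H$ and letting $m\to\infty$, we get
\begin{equation}\label{branch}
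\sum_{n\gs0}2^{n/2}\tau_n(v^n(t))\ls LH\beta .
\end{equation}

Finally, apply Lemma \ref{image} to the admissible sequence $\ccB'_n=\{T\}$ for $n<c$ and $\ccB'_{n+c}=\ccB_{n+1}$ for $n\gs0$. For this sequence $d_n(t)\ls\Delta$ when $n<c$, and
$$
d_{n+c}(t)\ls2\max_{s\in B_{n+1}(t)}\tau_{n+2}(f(s)-f(t)).
$$
By (\ref{cell}), (\ref{branch}) and Lemma \ref{source}, we conclude that $b(f(T))\ls LH\beta$.
\end{dwd}

For the converse we realize a given pair of chains on a tree. Trees are a classical source of lower bounds for suprema, see \cite{Tal21}.

\medskip
\begin{dwd}[Proof of $H(\ccR)\ls LK(\ccR)$]
Let $K=K(\ccR)<\infty$, and let $\bu,\bv$ be chains with $(u^n,v^n)\in\ccR$ for $0\ls n\ls m$. Put
$$
M_n=\lceil\exp(L_02^n)\rceil,\qquad\Omega=\prod_{n=0}^m\{1,\ldots,M_n\}.
$$
For $\omega\in\Omega$ call $\omega|n=(\omega_0,\ldots,\omega_n)$ a node of level $n$. There are at most $\exp(L2^n)$ such nodes.

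Take $x$ from Lemma \ref{chains}(a), let $z^n=u^n1_{\{i\gs2^n\}}$, and fix $\alpha>0$. Assign an infinite block of coordinates to each node and one further block to each $\omega\in\Omega$, all blocks being disjoint. Let $t(\omega)$ carry a copy of $x+\alpha e_1$ on the block of $\omega$, a copy of $z^n$ on the block of $\omega|n$ for each $n$, and zeros elsewhere. The points $t(\omega)$ are distinct. The subgaussian maximal inequality, applied at each level, shows that $T=\{t(\omega):\omega\in\Omega\}$ satisfies
$$
b(T)\ls\|x\|_1+\alpha+L\sum_n2^{n/2}\|z^n\|_2\ls LS(\bu)+\alpha .
$$

Let $y^n=v^n-v^{n+1}$. For signs $\eta=(\eta_{\omega|n,i})$ indexed by nodes and positive integers, define
$$
f_\eta(t(\omega))_i=\frac12\sum_{n=0}^my_i^n\,\eta_{\omega|n,i}.
$$
Suppose that $\omega$ and $\omega'$ first differ at position $n$. Then $t(\omega)-t(\omega')$ contains disjoint copies of $x+\alpha e_1$ and $z^n$, so $(t(\omega)-t(\omega'))^*\gs u^n$. Also
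$$
|f_\eta(t(\omega))-f_\eta(t(\omega'))|\ls\sum_{l\gs n}y^l=v^n .
$$
Hence $f_\eta$ satisfies $\ccR$, and $b(f_\eta(T))\ls Kb(T)$ for every $\eta$.

Now let $\eta$ consist of independent symmetric signs, independent of $(\va_i)$. Given $(\va_i)$, the variables $\xi_{\omega|n}=\sum_iy_i^n\eta_{\omega|n,i}\va_i$ attached to the nodes are independent, and $\xi_{\omega|n}$ has the law of $X_{y^n}$. Descend the tree, always moving to the child with the largest $\xi$. This shows that
$$
\E_\eta\,b(f_\eta(T))\gs\frac12\sum_{n=0}^m\E Y_n,
$$
where $Y_n$ is the maximum of $M_n$ independent copies of $X_{y^n}$. Since $M_n\gs2$, symmetry gives $\E(Y_n)_-\ls\frac12\E(X_{y^n})_+\ls\frac12\E(Y_n)_+$. By (\ref{pz}), $\E(Y_n)_+\gs\frac12(1-e^{-1})\|X_{y^n}\|_{2^n}$. So $\E Y_n\gs\frac18\|X_{y^n}\|_{2^n}$, and Lemma \ref{chains}(c) gives
$$
S(\bv)\ls LK(S(\bu)+\alpha).
$$
Let $\alpha\to0$.
\end{dwd}

\begin{dwd}[Proof of (\ref{drift})]
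Let $H=H(\ccR)$. If $H=0$ then $f$ is constant and the claim is trivial, so assume $H>0$. After translations we may assume that $0\in T$, $f(0)=0$ and $\max_ta_t=a_0=0$.

Constant chains, Lemma \ref{chains}(c) and the bound $\|X_u\|_{2p}\ls L\|X_u\|_p$ give $\|X_{f(t)}\|_p\ls LH\|X_t\|_p$ for all $p\gs1$. Let $0\in A\subset T$. Then $\E\max_A|X_{f(t)}|\ls2b(f(A))\ls LHb(A)$, so (\ref{dm}) yields
\begin{equation}\label{strong}
\big\|\max_{t\in A}|X_{f(t)}|\big\|_p\ls LH\big(b(A)+\max_{t\in A}\|X_t\|_p\big).
\end{equation}
We claim that there is a universal $L_1$ such that, for all $\lambda>0$ with $\lambda\gs b(A)$,
\begin{equation}\label{tail}
\P\big(\max_{t\in A}X_{f(t)}>L_1H\lambda\big)\ls\P\big(\max_{t\in A}X_t>\lambda\big).
\end{equation}
Note that $\max_A\|X_t\|_1\ls2b(A)\ls2\lambda$. If $\max_A\|X_t\|_p\ls2\lambda$ for all $p$, then by (\ref{strong}) the left side of (\ref{tail}) vanishes for $L_1$ large. Otherwise choose $p\gs1$ with $\max_A\|X_t\|_p=2\lambda$. For $L_1$ large, (\ref{strong}) and Chebyshev's inequality bound the left side by $e^{-L_0p}$. The right side is at least $e^{-L_0p}$ by (\ref{pz}). This proves the claim.

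Put $\kappa=16L_1H$, $c_t=-a_t/\kappa\gs0$, and
$$
W=\max_t\big(X_{f(t)}/\kappa-c_t\big),\qquad Z=\max_t(X_t-c_t),\qquad\mu=\E Z .
$$
Both variables are nonnegative, and we must show $\E W\ls\mu$. Fix $\rho>\mu/2$ and let $T_k=\{t:c_t\ls2^{k+1}\rho\}$ for $k\gs0$. Then $b(T_k)\ls\mu+2^{k+1}\rho\ls2^{k+2}\rho$.

If $W>\rho$, some $t$ satisfies $X_{f(t)}>\kappa(\rho+c_t)$. Choose $k$ with $2^k\rho\ls\rho+c_t<2^{k+1}\rho$. Then $t\in T_k$ and $X_{f(t)}>L_1H2^{k+4}\rho$. By (\ref{tail}),
$$
\P(W>\rho)\ls\sum_{k\gs0}\P\big(\max_{t\in T_k}X_t>2^{k+4}\rho\big)\ls\sum_{k\gs0}\P(Z>2^{k+3}\rho).
$$
Integrating over $\rho>\mu/2$ gives $\E W\ls\mu/2+\mu/4\ls\mu$.
\end{dwd}

\section{The truncation problem}

Let $h,\psi,J,I$ be as in (\ref{psi}). The conditions in Theorems \ref{soft} and \ref{modular} are monotone; for (\ref{softc}) this follows from the contraction principle for moments. Write
$$
\Psi(u)=\sum_i\psi(|u_i|),\qquad\Phi(u)=\sum_i\min\{u_i^2,1\}.
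$$
The functional $\Phi$ goes back to Talagrand (see \cite{Tal21}). Below we integrate it over all scales, as is done in \cite{LZ}.

The function $\psi$ is continuous and nondecreasing, and $I\gs2$. The ratio $\psi(x)/x^2$ is nonincreasing and at most $1$, so $\psi(a+b)\ls\psi(2a)+\psi(2b)\ls4\psi(a)+4b^2$. If $\nu$ is any measure on $[1,\infty)$ with $\nu([1,s])\ls\psi(s)$ for all $s\gs1$, then for $x>0$
\begin{equation}\label{mix}
\int\min\{x^2/s^2,1\}\,\nu(ds)=2x^2\int_{x\vee1}^\infty\frac{\nu([1,s])}{s^3}\,ds\ls2\psi(x),
\end{equation}
because $\psi(s)/s$ is nonincreasing on $[1,\infty)$. Let $\nu_\psi$ be the measure on $[1,\infty)$ with $\nu_\psi([1,s])=\psi(s)$. It has a unit atom at $1$.

Both upper bounds come from the following estimate.

\begin{prop}\label{scales}
Let $I<\infty$ and $A,M\gs1$. Suppose that every pair $(u,v)$ in a monotone condition $\ccR$ satisfies
$$
\int_{[1,M]}\Phi\Big(\frac{v}{rs}\Big)\,\nu_\psi(ds)\ls A\,\Psi(u/r)\qquad\mbox{for all }r>0 .
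$$
Then $H(\ccR)\ls LA(I+\sqrt M)/J(M)$.
\end{prop}
\begin{dwd}
Take chains $\bu,\bv$ indexed by $0\ls n\ls m$ with all pairs in $\ccR$. Define
$$
\rho_n=\sup\{r>0:\Phi(v^n/r)\gs2^n\},\qquad\Lambda(r)=\max\{2^n:\rho_n>r\},
$$
where empty sets give the value $0$. If $r>\rho_n$, then $v_i^n<r$ for $i\gs2^n$, and so $\tau_n(v^n)^2\ls r^2\Phi(v^n/r)<2^nr^2$. Therefore
\begin{equation}\label{area}
S(\bv)\ls\sum_n2^n\rho_n\ls2\int_0^\infty\Lambda(r)\,dr .
\end{equation}

For every $0\ls k\ls m+1$ we have $\Lambda(r)\ls2^k-1+\Phi(v^k/r)$. Indeed, if $\Lambda(r)=2^n$ with $n\gs k$, then $\Phi(v^k/r)\gs\Phi(v^n/r)\gs2^n$. Take $x$ from Lemma \ref{chains}(a) and put $\delta_k=\tau_k(u^k)$, so that $\delta_{m+1}=0$. Then $\Psi(u^k/r)\ls4\Psi(x/r)+4\delta_k^2/r^2$. Since $\nu_\psi([1,M])\ls M$, the hypothesis gives
\begin{equation}\label{point}
\int_{[1,M]}\Lambda(rs)\,\nu_\psi(ds)\ls4A\Big(\Psi(x/r)+\min_{0\ls k\ls m+1}\big(M(2^k-1)+\delta_k^2/r^2\big)\Big).
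\end{equation}

Integrate (\ref{point}) over $r>0$. On the left we get $\int_0^\infty\Lambda(r)\,dr$ multiplied by
$$
\int_{[1,M]}\frac{\nu_\psi(ds)}{s}\gs\max\{1,J(M)-1\}\gs\frac12J(M).
$$
On the right, $\int_0^\infty\Psi(x/r)\,dr=I\|x\|_1\ls IS(\bu)$. To bound the minimum, use the least $k$ with $\delta_k\ls r\sqrt{M2^k}$. The values of $r$ with $k=0$ contribute at most $\sqrt M\delta_0$. For a given $k\gs1$, the integrand is at most $2M2^k$ and $r<\delta_{k-1}/\sqrt{M2^{k-1}}$, so the contribution is at most $4\sqrt M\,2^{(k-1)/2}\delta_{k-1}$. The minimum thus has integral at most $5\sqrt MS(\bu)$. Together with (\ref{area}), this proves the proposition.
\end{dwd}

\begin{dwd}[Proof of Theorem \ref{soft}]
We first show that every $(u,v)\in\ccR$ satisfies $\Phi(v/r)\ls LC^2\Psi(u/r)$. By scaling take $r=1$. If $\Psi(u)<1$, then $\Psi(u)=\|u\|_2^2$ and the bound follows from $\|v\|_2\ls C\|u\|_2$. Otherwise let $p=\lceil\Psi(u)\rceil\ls2\Psi(u)$. Separating the coordinates with $|u_i|>1$, we get
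$$
\Big\|\sum_ih(|u_i|)\va_i\Big\|_p\ls\Psi(u)+\sqrt{p\Psi(u)}\ls2p .
$$
By (\ref{softc}) and (\ref{hit}), $\sqrt p\,(\Phi(v)-p)_+^{1/2}\ls LCp$, so $\Phi(v)\ls LC^2p$, as required. Proposition \ref{scales} with $M=1$ and Theorem \ref{main} now give $K(\ccR)\ls LC^2I$.

For the lower bound let $y_i=1/\min\{s\gs1:\psi(s)\gs i\}$, with $y_i=0$ if there is no such $s$. For $s\gs1$, exactly $\lfloor\psi(s)\rfloor$ coordinates of $y$ are at least $1/s$. Hence
$$
\|y\|_1=\int_1^\infty\frac{\lfloor\psi(s)\rfloor}{s^2}\,ds\gs\frac{I-1}2\gs\frac I4 .
$$
Inequality (\ref{mix}), applied to the sum of unit masses at the points $1/y_i$ with $y_i>0$, gives $\Phi(y/r)\ls2\psi(1/r)$. In particular $\|y\|_2^2=\Phi(y)\ls2$.

Let $T$ consist of $2^N$ distinct unit coordinate vectors. Let $f$ map $T$ onto the set of all vectors $\frac12(\pm y_1,\ldots,\pm y_N,0,\ldots)$. For distinct points of $T$ we have $|v|\ls y$, so $\|v\|_2\ls\sqrt2=\|u\|_2$ and
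$$
\Big\|\sum_i(|v_i|\wedge r)\va_i\Big\|_p\ls r\sqrt{2p\psi(1/r)}\ls rp+rh(1/r).
$$
As $\|\va_1+\va_2\|_p\gs1$, the map $f$ satisfies $\ccR$. Finally, $b(T)\ls1$ and $b(f(T))=\frac12\sum_{i\ls N}y_i$. Letting $N\to\infty$ gives $K(\ccR)\gs I/8$, also when $I=\infty$.
\end{dwd}

\begin{dwd}[Proof of Theorem \ref{modular}]
By Theorem \ref{main} it is enough to estimate $H=H(\ccR_\psi)$. If $I<\infty$, then by (\ref{mix}) Proposition \ref{scales} applies with $A=2$ and $M=I$. It gives $H\ls LI/J(I)$.

For the lower bound assume $H<\infty$ and put $\theta(x)=\psi(x)/x$. Since $\psi(x)/x^2$ is nonincreasing,
\begin{equation}\label{dyad}
J(2a)-J(a)\ls\theta(a)\ls2\big(J(a)-J(a/2)\big),\qquad a>0 .
\end{equation}
Fix integers $1\ls j_0\ls j_1$ and put $M=2^{j_0}$, $Q=\lceil2J(M)\rceil$. Let $y$ be the nonincreasing vector with $\lfloor\psi(2^j)\rfloor$ coordinates equal to $2^{-j}$ for each $j_0\ls j\ls j_1$, and all other coordinates zero. By (\ref{dyad}),
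\begin{equation}\label{mass}
\|y\|_1\gs\tfrac12\big(J(2^{j_1+1})-J(M)\big).
\end{equation}

Choose $m$ with $y_{2^m}=0$. For $0\ls n\ls m$ let $v^n=(y_{2^n},y_{2^n+1},\ldots)$. Let $u^n$ be the nonincreasing rearrangement of the vector made of $QM$ coordinates equal to $1/M$ and $M$ copies of $v^n/M$, all on disjoint coordinates. Both $\bu$ and $\bv$ are chains.

We check that $(u^n,v^n)\in\ccR_\psi$. For $R>0$,
$$
\Psi(Ru^n)=QM\psi(R/M)+\sum_iM\psi(Rv_i^n/M).
$$
If $Rv_i^n\gs M$, then $\psi(Rv_i^n)\ls M\psi(Rv_i^n/M)$, because $\theta$ is nonincreasing on $[1,\infty)$. The other coordinates contribute to $\Psi(Rv^n)$ at most
$$
\Sigma=\sum_{j\gs j_0:\ R2^{-j}<M}\psi(2^j)\psi(R2^{-j}).
$$
If $R\gs M$, then $\theta(2^j)\ls\theta(R/M)$ in this sum, and (\ref{dyad}) gives
$$
\Sigma\ls R\,\theta(R/M)\sum_{j:\ R2^{-j}<M}\theta(R2^{-j})\ls2J(M)M\psi(R/M).
$$
If $R<M$, then $\Sigma\ls\sum_{j\gs j_0}2^jR^24^{-j}=2M\psi(R/M)$. In both cases $\Sigma\ls QM\psi(R/M)$, so $\Psi(Rv^n)\ls\Psi(Ru^n)$.

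We have $v^0=y$, $\tau_n(v^n)\gs\tau_{n+1}(y)$ and $\|v^n\|_2=\tau_n(y)$. The $QM$ coordinates equal to $1/M$ have $\ell^1$ norm $Q$, and the $M$ copies of $v^n/M$ together have Euclidean norm $\tau_n(y)/\sqrt M$. Hence (\ref{ste}) gives
$$
S(\bv)\gs L^{-1}\|y\|_1,\qquad S(\bu)\ls L\big(J(M)+\|y\|_1/\sqrt M\big).
$$
It follows that
\begin{equation}\label{low}
1\ls LH\Big(\frac{J(M)}{\|y\|_1}+\frac1{\sqrt M}\Big).
\end{equation}

If $I=\infty$, let $j_1\to\infty$ and then $j_0\to\infty$. By (\ref{mass}) this contradicts (\ref{low}), so $H=\infty$.

If $I<\infty$, choose $j_0$ with $I^2\ls M<2I^2$; then $M\ls I^3$. The function $a\mapsto J(e^a)-1=\int_0^a\theta(e^s)\,ds$ is concave on $[0,\infty)$ and vanishes at $0$, so $J(M)\ls3J(I)$. If $I\gs6J(I)$, then (\ref{mass}) gives $\|y\|_1\gs I/5$ for large $j_1$, and (\ref{low}) yields $H\gs L^{-1}I/J(I)$. If $I<6J(I)$, the same bound follows from $H\gs1$, which holds because $(u,u)\in\ccR_\psi$ for all $u$.

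For $\psi_q$ with $q<1$ we have $I=1+(1-q)^{-1}$ and $J(I)=1+(1-I^{q-1})/(1-q)$. Since $(1-q)\log I\ls1$ and $I\gs2$, we get $J(I)\sim\log I$. This gives the last assertion.
\end{dwd}

We close with the endpoint $q=1$, where $I=\infty$. Let $(u,v)\in\ccR_{\psi_1}$ with $u\ne0$, let $p\gs1$ be an integer, and choose $r$ so that $rp$ equals the right side of (\ref{hit}). Then $\Psi(v/r)\ls\Psi(u/r)\ls2p$. Splitting $v$ at height $r$ gives $\|X_v\|_p\ls4rp\ls L\|X_u\|_p$. Thus $\ccR_{\psi_1}$ implies (\ref{mom}) with a universal $C$. By Theorem \ref{modular}, condition (\ref{mom}) alone therefore does not imply the comparison for general sets and maps, and nonconstant chains cannot be omitted from the criterion.

\begin{thebibliography}{99}

\bibitem{B16} W. Bednorz, \emph{Some remarks on the Oleszkiewicz problem}, arXiv:1603.07900 (2016).

\bibitem{BL} W. Bednorz and R. Lata{\l}a, \emph{On the boundedness of Bernoulli processes}, Ann. of Math. (2) 180 (2014), 1167--1203.

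\bibitem{BM19} W. Bednorz and R. Martynek, \emph{On a contraction property of Bernoulli canonical processes}, Bull. Pol. Acad. Sci. Math. 67 (2019), 187--209. Numbering as in arXiv:1812.04399.

\bibitem{BM26} W. Bednorz and R. Martynek, \emph{Weak domination and convex order for Rademacher series}, arXiv:2612.36381 (2026).

\bibitem{DM} S. J. Dilworth and S. J. Montgomery-Smith, \emph{The distribution of vector-valued Rademacher series}, Ann. Probab. 21 (1993), 2046--2052.

\bibitem{vH} R. van Handel, \emph{On the subgaussian comparison theorem}, arXiv:2512.18588 (2025).

\bibitem{Hit} P. Hitczenko, \emph{Domination inequality for martingale transforms of a Rademacher sequence}, Israel J. Math. 84 (1993), 161--178.

\bibitem{LT} R. Lata{\l}a and T. Tkocz, \emph{A note on suprema of canonical processes based on random variables with regular moments}, Electron. J. Probab. 20 (2015); arXiv:1406.6584.

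\bibitem{LZ} J. Liu and I. Zadik, \emph{A Bayesian proof of the Bernoulli theorem}, arXiv:2608.11031 (2026).

\bibitem{Tal93} M. Talagrand, \emph{Regularity of infinitely divisible processes}, Ann. Probab. 21 (1993), 362--432.

\bibitem{Tal21} M. Talagrand, \emph{Upper and Lower Bounds for Stochastic Processes: Decomposition Theorems}, 2nd ed., Springer, 2021.

\bibitem{Vit} R. A. Vitale, \emph{Some comparisons for Gaussian processes}, Proc. Amer. Math. Soc. 128 (2000), 3043--3046.

\end{thebibliography}

\end{document}
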